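# When Is Wider Better? Cumulative Monotonicity and Pointwise Failure for Gradient Flow in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks in the maximum-update parameterization (μP) are widely expected to improve with width throughout training. We prove one form of this claim and disprove another, for single-output deep linear networks trained by population gradient flow from Gaussian initialization. When width and input dimension grow proportionally, we show that above a threshold width the cumulative loss decreases strictly with width, at all horizons at once. This holds at every depth and every feature learning strength, provided that the data covariance is well conditioned and the target lies in its top eigenspace, as for isotropic data. On the same tasks, multiplying the depth of an infinitely wide residual network with $1/\sqrt{\text{depth}}$ branches lowers its cumulative loss.

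In contrast, the loss at a given time can grow in proportion to width. We prove this for centered networks of any depth on easy power law tasks, when the feature learning strength is below a width-independent constant. For eigenvalues $i^{-\alpha}$ and smooth enough targets, the loss is of order $Nt^{-1-1/\alpha}$ for widths $N$ between a constant and $t^{1/\alpha}$. A similar reversal occurs at any feature learning strength if the spectrum begins with a flat block much larger than the width.

## 1. Introduction

Tuning a small model and then training a large one is useful only if two things happen. The best hyperparameters must stay in place, and the larger model must perform better. Yang et al. (2021) observed both effects in μP and summarized the second as "wider is better". Bordelon & Pehlevan (2025) proposed deep linear networks as a minimal model of the two effects. They derived a dynamical mean field theory (DMFT) in which width is comparable to input dimension, and their numerical solutions improve with width and depth.

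The sign of these effects cannot be read from the equations. For a frozen kernel, convexity often supplies it. With feature learning there is a competing mechanism: a narrow network has extra error to remove, removing it moves the weights, and moving the weights can enlarge the kernel and speed up training.

***Is "wider is better" a theorem about feature learning networks, and if so, for which measure of performance?***

We study this question in the model of Bordelon & Pehlevan, under population gradient flow. Our contributions are as follows.

- We prove that the cumulative loss $\int_0^T\mathcal L\,dt$ decreases strictly with width above a threshold that does not depend on $T$ (Theorem 1). Depth and feature learning strength (richness) are arbitrary. The covariance must be well conditioned, with the target in its top eigenspace.
- For one hidden layer and isotropic data, we prove the same for the loss itself, on any compact interval of positive times and with a threshold that depends on the interval.
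- On the tasks of Theorem 1, we prove that multiplying the depth of a wide residual network by an integer lowers its cumulative loss (Theorem 2).
- We show that monotonicity of the loss itself fails by a polynomial factor on easy power law tasks, despite unlimited noiseless data (Theorem 3). The network is centered, and either the richness is below a constant or the spectrum has a large flat block. The worst width is comparable to the number of modes learned so far.

The positive results rest on an order structure of the mean field dynamics. In a suitable basis the infinite width flow preserves nonnegativity. We show that the leading finite width correction has a definite sign in this order.

### 1.1 Related Works

**Width in Feature Learning Networks.** Vyas et al. (2023) study consistency across widths empirically. Bordelon & Pehlevan (2023) compute leading finite width corrections to DMFT and observe that they generally hurt. Finite nonlinear networks can also fit faster than their mean field limit (arXiv:2612.44103). We know of no earlier proof of monotonicity in width along the training of a deep network at arbitrary richness.

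**Statics and Fixed Features.** Simon et al. (2024) show that additional random features help under optimal ridge regularization. For Bayesian linear networks the effect of width depends on the prior and the task (Aitchison, 2020; Zavatone-Veth et al., 2022). Wen et al. (2026) find a positive finite width bias in the tuned loss of sketched linear regression.

**Infinite Width and Depth Limits.** Chizat et al. (2024) represent infinitely wide linear networks by deterministic operators, at fixed input dimension. We use such a representation in the proportional limit, based on the free probability of Voiculescu (1991) and Shlyakhtenko (1996). The $1/\sqrt{\text{depth}}$ scaling is studied by Bordelon et al. (2024b) and Yang et al. (2024). Zhang & Hayou (2026) show that its width and depth limits commute in linear networks. Our depth comparison is an instance of the classical principle for cooperative systems (Kamke, 1932).

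**Neural Scaling Laws.** Models with a fixed random projection have finite width terms that decrease with $N$, including a transient $N^{-1}t^{-1+1/\alpha}$ (Bordelon et al., 2024a, 2025; Paquette et al., 2024). Our upper bound contains this transient at large width. When the first layer is trained without a projection, it gives way to a term that increases with $N$. Watanabe et al. (2026) study the effect of depth on hard tasks, which we do not treat.

## 2. Deep Linear Network in the Proportional Limit

The network has $L$ hidden layers and weights $\theta=(A,W_1,\dots,W_{L-1},a)$, with $A\in\mathbb R^{N\times D}$, $W_\ell\in\mathbb R^{N\times N}$ and $a\in\mathbb R^N$. All entries start as independent $\mathcal N(0,1/N)$ variables. Put
$$V_\ell=\rho I+\kappa W_\ell,\qquad g=V_1^\top\cdots V_{L-1}^\top a,\qquad w=A^\top g,\qquad f(x)=\gamma^{-1}\big(w-\chi w(0)\big)\cdot x .$$
Here $\rho\ge0$ and $\kappa>0$. A feedforward network has $(\rho,\kappa)=(0,1)$ and a residual network has $\rho=1$. The richness $\gamma>0$ does not depend on $N$. The value $\chi=1$ gives the centered network, in which the initial predictor is subtracted, and $\chi=0$ gives the uncentered one.

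Inputs have mean zero and covariance $\Sigma$. The target is $w_\star\cdot x$ with $|w_\star|=1$. The error, test loss and dynamics are
$$v=\gamma w_\star+\chi w(0)-w,\qquad \mathcal E=v\cdot\Sigma v=\gamma^2\mathcal L,\qquad \dot\theta=-\tfrac12\nabla\mathcal E. \tag{1}$$
This is the small step, infinite data form of the μP dynamics of Bordelon & Pehlevan (2025), with the factors $N^{-1/2}$ absorbed into the weights. The cumulative loss is
$$\mathcal R(T)=\int_0^T\mathcal L(t)\,dt .$$
It is the regret of the learner. Monotonicity of $\mathcal R$ at all horizons also gives monotonicity of the expected loss at any independent stopping time with a nonincreasing density.

### 2.1 Monotonicity in Width

**Assumption A.** As $D\to\infty$, we have $N/D\to\nu$. The matrix $\Sigma$ is deterministic, its spectrum lies in $[\lambda_-,1]$ for a fixed $\lambda_->0$, and its spectral distribution converges to $\mu$. The target satisfies $\Sigma w_\star=w_\star$.

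The case $\Sigma=I$, with any target, is the main setting of Bordelon & Pehlevan.

**Theorem 1.** *Fix $L\ge1$, $\gamma>0$, $\rho\ge 0$, $\kappa>0$ and $\chi\in\{0,1\}$, and let Assumption A hold. Then $\mathcal L$ converges in probability, uniformly on bounded time intervals, to a deterministic curve $\mathcal L_\nu$. Write $\mathcal R_\nu$ for its integral. There are constants $\nu_0,c>0$ such that the following hold.*

*(a) For all $\nu\ge\nu_0$ and all $T\in(0,\infty]$,*
$$\partial_\nu\mathcal R_\nu(T)\le-c\,\nu^{-2}\min(T,1)^{1+2\chi}.$$

*(b) Let $\nu'>\nu\ge\nu_0$ and $T_0>0$. With probability tending to one, the network with width ratio $\nu'$ has smaller cumulative loss than the one with ratio $\nu$, simultaneously for all $T\in[T_0,\infty]$.*

*(c) Let $L=1$, $\Sigma=I$ and $0<t_0<t_1<\infty$. For all sufficiently large $\nu$, we have $\partial_\nu\mathcal L_\nu(t)<0$ on $[t_0,t_1]$.*

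**Why the Correction Has a Sign.** Measure time by $s=\int\sqrt{\mathcal E}\,dt$. Then the network is driven by the vector $u=\Sigma v/\sqrt{\mathcal E}$, which has norm at most one. Finite width has two effects.

1. It makes $u$ turn. The rate at which $\sqrt{\mathcal E}$ falls is a limit of polynomials with nonnegative coefficients in the overlaps $u(s)\cdot u(s')$. Turning can only lower it.
2. It correlates $u$ with the first layer, which exerts a force on the hidden units. The angular velocity of $u$ solves a Volterra inequality with a positive kernel. This makes the force nonpositive in every coordinate, to leading order in $1/\nu$.

Appendices A and B contain the proof.

**Finite Steps and Finite Data.** The comparison in (b) persists on any compact interval of positive horizons, with probability at least $1-\delta$ for large $D$, under two sampled algorithms with noiseless Gaussian data. One is online SGD with batch size proportional to $D$ and a small enough step. The other is full batch gradient descent with a large enough ratio of samples to $D$ and a small enough step. The thresholds depend on $\nu,\nu',\delta$, the interval and the batch ratio (Appendix B.4).

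## 3. Residual Networks and Depth

Take $\rho=1$ and $\kappa=\kappa_0/\sqrt L$. Write $\mathcal R^{(L)}_\nu$ for the limiting cumulative loss at depth $L$, and $\mathcal R^{(L)}_\infty$ for its limit as $\nu\to\infty$.

**Theorem 2.** *Let Assumption A hold. For all $\gamma,\kappa_0>0$, integers $L\ge1$ and $k\ge2$, and $T\in(0,\infty]$,*
$$\mathcal R^{(kL)}_\infty(T)<\mathcal R^{(L)}_\infty(T).$$
*For each $T_0>0$, the inequality also holds at all sufficiently large finite $\nu$, simultaneously for $T\ge T_0$.*

This is not an expansion in $1/L$. It applies to every doubling of depth, starting from one hidden layer. The proof is in Appendix C.

## 4. Structured Data and Power Law Scalings

Now let the input dimension be infinite, and let $\Sigma=\Lambda$ be diagonal with entries
$$\lambda_i=\min\{1,(i/D)^{-\alpha}\},\qquad\alpha>1 .$$
In this section $D\ge1$ counts the flat eigenvalues, and $D=1$ is a pure power law. About
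$$k(t)=D\,t^{1/\alpha}$$
modes are resolved by time $t$. We assume that for some $\beta\in(1,2)$,
$$\sum_i w_{\star,i}^2\min(t,1/\lambda_i)\le C_\star t^{2-\beta}\qquad(t\ge1).\tag{2}$$
The easy tasks of Bordelon & Pehlevan have $\lambda_iw_{\star,i}^2\asymp i^{-\alpha\beta-1}$ with $\beta>1$. They satisfy (2) with the same exponent if it is below 2, and with every exponent in $(1,2)$ otherwise. As in their power law model, we center the network.

**Theorem 3.** *Let $\chi=1$ and fix $L,\rho,\kappa,\alpha,\beta,C_\star$ and $\delta>0$. There are $N_0$ and $\gamma_*>0$, and for each $\gamma>0$ there are $\nu_*,c,C>0$, all independent of $N,D,t$, with the following property. Suppose that $N\ge N_0$ and that either*

*(i) $\gamma\le\gamma_*$, or*

*(ii) $N/D\le\nu_*$.*

*Then with probability at least $1-\delta$, for all $t\ge1$,*
$$\mathcal L(t)\le C\left[t^{-\beta}+\frac1t\min\Big(\frac N{k(t)},\frac{k(t)}N\Big)\right],$$
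*and*
$$\mathcal L(t)\ge\frac ct\,\frac N{k(t)}\qquad\text{whenever}\quad t^{1-\beta}\le\frac N{k(t)}\le1 .$$

**The Worst Width.** Take a pure power law, $\gamma\le\gamma_*$ and $\beta\ge1+1/\alpha$. Then
$$\mathcal L(t)\asymp N\,t^{-1-1/\alpha}\qquad\text{for }N_0\le N\le t^{1/\alpha}.$$
On every easy task the loss is of order $1/t$ at $N\approx t^{1/\alpha}$, however smooth the target is. It is smaller by a power of $t$ both at bounded width and at very large width.

**Mechanism.** When $g$ moves, the initial first layer adds white noise to the predictor. A wide network has little of this noise. Once more than $N$ modes are resolved, the noise pins all $N$ coordinates of $g$ near their initial values. These are $N$ constraints on the remaining error, and meeting them costs a loss proportional to $N$. The proof is in Appendix D.

## Discussion

We have separated two meanings of "wider is better". Under Assumption A, the cumulative form holds at large width, at every depth and richness. The pointwise form fails on standard easy power law tasks, even though width does not limit what the network can represent.

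**Limitations and Future Directions.** The threshold $\nu_0$ is not explicit. We do not prove cumulative monotonicity at all widths or for targets outside the top eigenspace. Pointwise monotonicity on isotropic data remains open for $L\ge2$. Theorem 2 compares a depth with its multiples, not with its successor. Theorem 3 uses centering and does not cover a pure power law at large richness. We do not treat large learning rates or nonlinear activations.

## A. Derivation of the Limiting Dynamics

### A.1 Equations of Motion

We write $\|\cdot\|$ for operator norms. Velocities and displacements of $\theta$ are measured in the Hilbert–Schmidt norm. Define
$$\Phi_1=I,\quad \Phi_{\ell+1}=V_\ell\Phi_\ell,\qquad g^L=a,\quad g^\ell=V_\ell^\top g^{\ell+1},\qquad h=\Sigma v,\quad h^\ell=\Phi_\ell Ah,$$
so that $g=g^1$. Then (1) reads
$$\dot A=gh^\top,\qquad\dot W_\ell=\kappa\,g^{\ell+1}(h^\ell)^\top,\qquad\dot a=h^L.\tag{3}$$
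With
$$M=\Phi_L^\top\Phi_L+\kappa^2\sum_{\ell<L}|g^{\ell+1}|^2\,\Phi_\ell^\top\Phi_\ell,\qquad\Theta=|g|^2I+A^\top MA,$$
it follows that
$$\dot g=MAh,\qquad\dot v=-\Theta h,\qquad-\tfrac12\dot{\mathcal E}=|\dot\theta|^2=h\cdot\Theta h.\tag{4}$$

By Cauchy–Schwarz,
$$\int_t^{t'}|\dot\theta|\le\sqrt{(t'-t)\,\mathcal E(t)}.\tag{5}$$
The vector field is a polynomial in the displacement $\theta-\theta(0)$. On a ball, its derivatives are bounded in terms of the radius and the initial operator norms. Hence the flow exists for all time, and Euler's scheme converges on bounded intervals at a rate independent of dimension. This also holds in Hilbert space.

### A.2 The Proportional Limit

Put $\epsilon=1/\nu$ and $\varsigma=\sqrt\epsilon$. Let $\mathcal F$ be the $\ell^2$ space of finite words in $2(L-1)$ letters. Let $\mathsf c_\ell,\mathsf d_\ell$, for $1\le\ell<L$, be the isometries that prepend these letters. With two unit vectors $e$ and $\mathsf a$, define
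$$\mathcal X_0=\mathbb Re,\qquad\mathcal H_0=\mathcal F\otimes(\mathbb R\mathsf a\oplus\mathcal X_0),\qquad\mathcal X_{i+1}=L^2(\mu)\otimes\mathcal H_i,\qquad\mathcal H_{i+1}=\mathcal F\otimes\mathcal X_{i+1}.$$
The input space is $\mathcal X=\bigoplus_i\mathcal X_i$. The hidden space is $\mathcal H=\bigoplus_i\mathcal H_i=\mathcal F\otimes(\mathbb R\mathsf a\oplus\mathcal X)$.

Define isometries $\mathsf c:\mathcal X\to\mathcal H$ and $\mathsf d:\mathcal H\to\mathcal X$ by $\mathsf cx=\emptyset\otimes x$ and $\mathsf dy=1\otimes y$. Let $\Sigma$ fix $e$ and act on $\mathcal X_{i+1}$ as multiplication by $\lambda$ in the outer factor $L^2(\mu)$. The *limit system* is (3) with
$$A(0)=\mathsf c+\varsigma\mathsf d^\top,\qquad W_\ell(0)=\mathsf c_\ell+\mathsf d_\ell^\top,\qquad a(0)=\emptyset\otimes\mathsf a,\qquad w_\star=e.\tag{6}$$

**Lemma 1.** *Under Assumption A, the quantities $\mathcal E(t)$, $|g(t)|$ and $|\theta(t)-\theta(0)|$ converge in probability to those of the limit system, uniformly on bounded intervals.*

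*Proof.* The initial operator norms are bounded with probability tending to one. By A.1 it suffices to treat a fixed number of Euler steps.

Write $A(0)=b_0w_\star^\top+A_\perp$ with $A_\perp w_\star=0$. The squares of the norms and the loss are fixed polynomials in the numbers $x\cdot Qx'$. Here $x,x'\in\{a(0),b_0\}$, and $Q$ is a word in $W_\ell(0)$, $W_\ell(0)^\top$ and $A_\perp\Sigma^kA_\perp^\top$. The same polynomials describe the limit system.

The two Gaussian vectors are independent of each other and of $Q$. Hence $x\cdot Qx'$ concentrates at $\mathbf 1_{x=x'}N^{-1}\operatorname{Tr}Q$. By asymptotic freeness (Voiculescu, 1991; Shlyakhtenko, 1996), this trace converges to the sum over non-crossing pairings of each Gaussian letter with its transpose. A pairing is evaluated by repeatedly removing an innermost pair, using
$$W_\ell^\top W_\ell,\ W_\ell W_\ell^\top,\ A_\perp^\top A_\perp\mapsto1,\qquad A_\perp\Sigma^kA_\perp^\top\mapsto\epsilon\int\lambda^k\,d\mu .$$
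In the limit system, $\mathsf c$ and the $\mathsf c_\ell,\mathsf d_\ell$ have orthogonal ranges, and $\mathsf d^\top\Sigma^k\mathsf d=\int\lambda^kd\mu$. Expanding (6) and cancelling adjacent operators gives the same sum. ∎

Elements of $\mathcal X$ and $\mathcal H$ are functions of words and spectral variables, so pointwise inequalities between them make sense. We call an operator nonnegative if it preserves nonnegative functions. The operators $\mathsf c,\mathsf d,\mathsf c_\ell,\mathsf d_\ell$, their transposes, $\Sigma$ and $I-\Sigma$ are nonnegative.

### A.3 Infinite Width and Analyticity

Let $\varsigma=0$. All hidden vectors stay in $\mathcal H_0$, and $w(0)=0$. Thus $v=\Delta_0e$, where
$$\Delta_0(0)=\gamma,\qquad\dot\Delta_0=-K_0\Delta_0,\qquad K_0=e\cdot\Theta e .$$
In particular $\Delta_0>0$. Euler's scheme then shows that all weights are nonnegative and nondecreasing. So are $g$, $M$ and $K_0$.

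It follows that $\Delta_0\le\gamma e^{-K_0(0)t}$. The path has length $\int\sqrt{K_0}\,\Delta_0\,dt\le\gamma/\sqrt{K_0(0)}$. It converges to a point where $\Theta\succeq|g(0)|^2I$, and $|g(0)|>0$.

**Lemma 2.** *There are $r,c,C>0$ such that $\mathcal E(t)$ is analytic in $\epsilon$ on $|\epsilon|<r$ for every $t$. On this disc, $|\mathcal E(t)|\le Ce^{-ct}$ and*
$$|\partial_\epsilon^2\mathcal E(t)|\le Ct^{2\chi}e^{-ct}.$$

*Proof.* Complexify the system, extending transposes bilinearly. Near $\varsigma=0$ and the limit point above, the Hermitian part of $\Theta$ is at least $|g(0)|^2/2$. In this neighborhood, (4) makes $\bar v\cdot\Sigma v$ decay at a fixed exponential rate, and $|\dot\theta|\le C|v|$.

Choose a time at which the $\varsigma=0$ solution is close to its limit and has small error. By continuous dependence, the same holds for small complex $\varsigma$. The remaining path is then too short to leave the neighborhood. This gives global existence, analyticity in $\varsigma$ and exponential decay.

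Multiplication by $(-1)^i$ on $\mathcal X_i$ and $\mathcal H_i$ conjugates the systems with parameters $\varsigma$ and $-\varsigma$. Hence $\mathcal E$ is even in $\varsigma$.

If $\chi=1$, then $v(0)=\gamma e$ and $A(0)e=\mathsf ce$. So $\mathcal E(0)$ and $\dot{\mathcal E}(0)$ do not depend on $\epsilon$. In both cases we obtain $|\mathcal E(t;\epsilon)-\mathcal E(t;0)|\le Ct^{2\chi}e^{-ct}$. Cauchy's estimate on a smaller disc finishes the proof. ∎

## B. Monotonicity in Width

### B.1 A Driven Network

Set
$$\Delta=\sqrt{\mathcal E},\qquad s=\int_0^t\Delta,\qquad u=\Sigma v/\Delta .$$
Since $\Sigma\preceq I$, we have $|u|\le1$. A prime denotes $d/ds$. By (4),
$$\Delta'=-K,\qquad K=u\cdot\Theta u .$$
We work on a compact interval of $s$ on which $\Delta_0>0$. There all these quantities are analytic in $\varsigma$ near zero, and $\Delta$ and $K$ are even.

For continuous inputs $u(s)\in\mathcal X$ and $j(s)\in\mathcal H$, consider the driven system
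$$\hat A(0)=\mathsf c,\qquad\hat A'=gu^\top,\qquad b=\hat Au+j,\qquad W_\ell'=\kappa g^{\ell+1}(\Phi_\ell b)^\top,\qquad a'=\Phi_Lb,$$
with $W_\ell(0)$ and $a(0)$ as in (6). Define
$$\mathcal K[u,j]=|g|^2|u|^2+b\cdot Mb,\qquad\hat w=\hat A^\top g .$$
Then $g'=Mb$ and $\hat w'=|g|^2u+\hat A^\top Mb$.

The inputs $(e,0)$ give the infinite width flow. For nearby inputs the solution exists on our interval and depends smoothly on the inputs. Euler's scheme converges together with its first variation. The limit system at parameter $\varsigma$ is the driven system with its own $u$, and with
$$j=\varsigma\mathsf d^\top u,\qquad w=\hat w+\varsigma\mathsf dg,\qquad K=\mathcal K[u,j].\tag{7}$$

**Lemma 3.**

*(a) If $|u|\le1$ throughout, then $\mathcal K[u,0](s)\le K_0(s)$.*

*(b) For each $s$ there is a nonnegative measure $m_s$ on $[0,s]$, of mass $K_0(s)$, with the following property. The first variation of $\hat w'(s)$ at $(e,0)$, in a direction $(\varphi,0)$ with $\varphi\perp e$, is $\int\varphi\,dm_s$.*

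*(c) The first variation of $\mathcal K(s)$ at $(e,0)$, in a direction $(0,\psi)$ with $\psi\ge0$, is at least $2\psi(s)\cdot g'(s)$.*

*Proof.* Run Euler's scheme with $j=0$ and inputs $u_i=u(s_i)$. Call a scalar *admissible* if it is a polynomial with nonnegative coefficients in the overlaps $u_i\cdot u_k$. Consider finite combinations, with admissible coefficients, of

- the hidden vectors $\omega\otimes\mathsf a$ and $\omega\otimes u_i$, where $\omega$ is a word, or
- the input vectors $u_i$.

Inner products of such combinations are admissible. The class is preserved by $\mathsf c$, $W_\ell(0)$ and their transposes, and by rank one operators formed from its members. By induction, every vector of the scheme belongs to it.

Thus $\mathcal K$ is admissible at every step. Since $|u_i\cdot u_k|\le1$, it is at most its value when all overlaps equal one, which is its value for $u\equiv e$. Passing to the limit gives (a).

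Likewise $\hat w'=\sum_ip_iu_i$ with admissible $p_i$. A perturbation orthogonal to $e$ does not change the overlaps to first order. The first variation is therefore $\sum_ip_i\varphi(s_i)$, with $p_i\ge0$ evaluated at $u\equiv e$. The sum of these $p_i$ is $e\cdot\hat w'$, which tends to $K_0(s)$. A weak subsequential limit of the measures $\sum_ip_i\delta_{s_i}$ gives (b).

For (c), the linearized scheme has nonnegative coefficients and nonnegative forcing. The variations of all weights are therefore nonnegative, and so are their contributions to $\mathcal K$. The explicit dependence of $b$ on $j$ contributes $2\psi\cdot Mb=2\psi\cdot g'$. ∎

### B.2 The Sign of the Finite Width Correction

Write $u=e-\varsigma\phi+O(\varsigma^2)$. The symmetry in Lemma 2 gives $\phi\perp e$. In this subsection $g$ denotes the infinite width trajectory, and $\bar\lambda=\int\lambda\,d\mu$.

**Lemma 4.** *We have $\phi'\ge\gamma^{-1}\Sigma\mathsf dg'\ge0$ and $\phi\ge\gamma^{-1}\Sigma\mathsf d\,(g-\chi g(0))\ge0$.*

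*Proof.* Since $\mathsf d^\top e=0$, the force in (7) is $O(\varsigma^2)$. Take the term of order $\varsigma$ in $(\Delta u)'=-\Sigma w'$. Lemma 3(b) gives
$$(\Delta_0\phi)'=\Sigma\Big(\mathsf dg'-\int\phi\,dm_s\Big),\qquad\phi(0)=(1-\chi)\gamma^{-1}\Sigma\mathsf dg(0)\ge0 .$$
Both $-\Delta_0'$ and the mass of $m_s$ equal $K_0$. We can therefore rewrite the equation as
$$\Delta_0\phi'(s)=\Sigma\mathsf dg'(s)+K_0(I-\Sigma)\phi(s)+\Sigma\int\big(\phi(s)-\phi(\sigma)\big)\,m_s(d\sigma).\tag{8}$$
The first term is nonnegative. Express $\phi(s)-\phi(0)$ and $\phi(s)-\phi(\sigma)$ as integrals of $\phi'$. The negative part of $\phi'$ then satisfies
$$\Delta_0(s)\,|\phi'(s)_-|\le2K_0(s)\int_0^s|\phi'(\sigma)_-|\,d\sigma .$$
By Grönwall's inequality it vanishes. Every term on the right of (8) is then nonnegative. Use $\Delta_0\le\gamma$ and integrate. ∎

By (7), $j=-\epsilon\,\mathsf d^\top\phi+O(\varsigma^3)$. Lemma 4 gives $\mathsf d^\top\phi\ge\bar\lambda\gamma^{-1}(g-\chi g(0))\ge0$. Expand $\mathcal K[u,j]$ in $j$ around $(u,0)$, and use $u=e+O(\varsigma)$ in the linear term. Parts (a) and (c) of Lemma 3 yield
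$$K(s)\le K_0(s)-\frac{2\epsilon\bar\lambda}\gamma\,\big(g(s)-\chi g(0)\big)\cdot g'(s)+O(\varsigma^3).$$
Also $\Delta(0)^2=\gamma^2+(1-\chi)\epsilon\bar\lambda|g(0)|^2$. Integrating $\Delta'=-K$, we obtain
$$\Xi(s):=\partial_\epsilon\Delta(s)\big|_{\epsilon=0}\ \ge\ \frac{\bar\lambda}{2\gamma}\,|g(s)-\chi g(0)|^2\ \ge\ c\,s^{2\chi}.\tag{9}$$
The last step uses $g(s)\ge g(0)+s\,g'(0)$, with both terms nonnegative and nonzero.

### B.3 Proof of Theorem 1

Convergence is Lemma 1.

**Part (a).** We have $\dot s=\Delta(s)$ and
$$\gamma^2\mathcal R(T)=\int_0^{s(T)}\Delta(s)\,ds.\tag{10}$$
At $\epsilon=0$, the derivative $\zeta(t)=\partial_\epsilon s(t)$ solves $\dot\zeta=-K_0\zeta+\Xi$ with $\zeta(0)=0$. Hence $\zeta\ge0$. For finite $T$, (9) gives
$$\gamma^2\partial_\epsilon\mathcal R(T)\big|_{\epsilon=0}=\int_0^{s(T)}\Xi\,ds+\Delta_0\,\zeta(T)\ge c\min(T,1)^{1+2\chi}.$$
Lemma 2 extends this to $T=\infty$. It also gives $|\partial_\epsilon^2\mathcal R(T)|\le C\min(T,1)^{1+2\chi}$. So the lower bound holds, with half the constant, on an interval of $\epsilon$ that does not depend on $T$. Finally, $\partial_\nu=-\nu^{-2}\partial_\epsilon$.

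**Part (b).** It suffices to show that $\mathcal R(T)\to\mathcal R_\nu(T)$ uniformly in $T\le\infty$. For $\nu\ge\nu_0$, the limit system has bounded displacement, $|g|$ eventually bounded below, and $\mathcal E\to0$.

By Lemma 1, the finite network has these properties at a large fixed time $T_1$, with $\mathcal E(T_1)$ as small as we wish. Since $\Theta\succeq|g|^2I$, the trapping argument of Lemma 2 gives $\mathcal E(t)\le\mathcal E(T_1)e^{-c(t-T_1)}$ afterwards, with $c$ independent of $T_1$. The tails of the integrals are thus uniformly small.

**Part (c).** Here $|u|=1$, $\Theta=|a|^2I+A^\top A$ and $\Delta u'=-(\Theta-K)u$. Differentiation gives
$$K'=4\,u\cdot w-2\Delta|u'|^2 .$$
Put $Z=K^2-4(\gamma-\Delta)^2$. Then
$$Z'=8K\big[u\cdot w-(\gamma-\Delta)\big]-4K\Delta|u'|^2 .$$
The bracket equals $\gamma(u\cdot e-1)+\chi\,u\cdot w(0)$. Its first term is nonpositive. Its second is $-\chi\epsilon\,\phi\cdot\mathsf dg(0)+O(\varsigma^3)$, and $\phi\cdot\mathsf dg(0)\ge0$. Hence
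$$Z'\le-4\epsilon K_0\Delta_0|\phi'|^2+O(\varsigma^3).$$
From (6), $Z(0)=4+O(\epsilon^2)$, and $Z\equiv4$ at $\epsilon=0$. Since $\phi'\ne0$, we get $\partial_\epsilon Z<0$ at $\epsilon=0$ for all positive times.

In the original time, $\dot\Delta=-\Delta\sqrt{Z+4(\gamma-\Delta)^2}$. So $\partial_\epsilon\Delta(t)$, at $\epsilon=0$, solves a scalar linear equation with positive forcing and nonnegative initial value. It is positive for $t>0$, and compactness gives (c). ∎

### B.4 Finite Steps and Finite Data

Both algorithms replace $\Sigma$ in $h=\Sigma v$ by an empirical covariance, and take Euler steps of size $\eta$.

With a fixed Gaussian sample of size $P\ge D$, the covariance error has norm $O(\sqrt{D/P})$ with probability tending to one. With fresh batches of size $B$, the update errors are martingale differences of variance $O(\eta^2D/B)$, as long as the displacement stays in a fixed ball.

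Grönwall's inequality, together with Doob's inequality in the second case, shows that the iterates follow the flow on bounded intervals. The errors are $O(\eta+\sqrt{D/P})$ and $O_{\mathbb P}(\eta+\sqrt{\eta D/B})$, with constants independent of dimension. The strict gap in Theorem 1(b) therefore persists once these errors are small.

## C. Residual Networks

*Proof of Theorem 2.* At $\epsilon=0$ and in the time $s$, the variables $(b,W,a)$ with $b=Ae$ follow gradient ascent of
$$F_L=a^\top(I+\kappa W_{L-1})\cdots(I+\kappa W_1)\,b,$$
and $K_0=|\nabla F_L|^2$.

The network of depth $kL$ has $kL-1$ blocks, with multiplier $\kappa/\sqrt k$. Group the first $k(L-1)$ blocks consecutively into sets of size $k$. Let $\tilde W_\ell$ be $k^{-1/2}$ times the sum of the matrices in the $\ell$-th set. Define $\tilde F=F_L(b,\tilde W,a)$ as a function of the weights of the deeper network.

The operators $\tilde W_\ell(0)$ have the form (6), again with isometries of orthogonal ranges. The map $W\mapsto\tilde W$ has orthonormal rows. Hence gradient ascent of $\tilde F$ reproduces the depth $L$ flow, including its gradient norm.

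Expanding the products shows that $F_{kL}-\tilde F$ is a sum of monomials in the weights with nonnegative coefficients. By induction over Euler steps, the ascent trajectory of $F_{kL}$ dominates that of $\tilde F$ in every coordinate. The same is true of the gradients. The last block does not appear in $\tilde F$, and its gradient in $F_{kL}$ is nonzero. Therefore
$$K_0^{(kL)}(s)>K_0^{(L)}(s),\qquad\text{and}\qquad\Delta_0^{(kL)}(s)<\Delta_0^{(L)}(s)\quad(s>0),$$
as long as $\Delta_0^{(kL)}>0$.

Comparison for $\dot s=\Delta_0(s)$ gives $s^{(kL)}(T)\le s^{(L)}(T)$. Now (10) proves the strict inequality, with a gap bounded below for $T\ge T_0$. By Lemma 2, $\mathcal R_\nu\to\mathcal R_\infty$ uniformly in $T$, which gives the last claim. ∎

## D. Power Law Data

We start the clock at $t=1$, which changes only constants. Write
$$A=G+B,\qquad y=\gamma w_\star,\qquad g_0=g(1),\qquad z=g-g_0,\qquad n(t)=\sqrt{k(t)/N},$$
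where $G$ is the initial first layer. Let $W_\ell^0$ and $a_0$ be the other initial weights. The operator $G\Lambda^{1/2}$ is almost surely Hilbert–Schmidt, so the flow is well defined for Hilbert–Schmidt $B$.

Let $P_t$ project onto the modes with $\lambda_i\ge1/t$, and put $\Pi_t=\min(1,t\Lambda)$. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ for $N\times N$ matrices.

### D.1 Initialization

**Lemma 5.** *For $N\ge N_0$, with probability at least $1-\delta$, the following hold for all $t\ge1$, with $n=n(t)$.*

1. *$\|W_\ell^0\|\le3$, $|a_0|\le2$ and $c\le|g_0|\le C$.*
2. *$\|GP_t\|+\sqrt t\,\|G(I-P_t)\Lambda^{1/2}\|\le C(1+n)$. If $n\ge5$, then $|P_tG^\top x|\ge n|x|/4$ for all $x$.*
3. *$|GP_tw_\star|\le2$. For $t$ above a constant, the distance from $GP_tw_\star$ to $\mathbb Rg_0$ is at least $1/2$.*
4. *If $n\le1$, then for every word $Q$ of length $|Q|$ in the $W^0_\ell$ and their transposes,*
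$$\big\|\Pi_t^{1/2}(G^\top QG-\operatorname{tr}Q)\Pi_t^{1/2}\big\|+\big|\Pi_t^{1/2}G^\top Qa_0\big|\le C(12L)^{|Q|}n .$$

*Proof.* The extreme singular values of a standard Gaussian $N\times k$ matrix lie within $x$ of the interval $[|\sqrt k-\sqrt N|,\sqrt k+\sqrt N]$, except with probability $2e^{-x^2/2}$ (Vershynin, 2018). Take $x=(\sqrt k+\sqrt N)/4$ and a union bound over $k$. This gives the bounds on $GP_t$ and $W^0_\ell$. The tail bound in item 2 follows by summing over dyadic ranges of eigenvalues, since $\alpha>1$. The bounds on $a_0$ and $g_0$ follow from chi-square concentration, one layer at a time.

For item 3, apply Lévy's inequality $\mathbb P(\sup_k|S_k|>x)\le2\,\mathbb P(|S_\infty|>x)$ to the partial sums of $Gw_\star$ and of its tail. The tail is small by (2), and $Gw_\star$ is independent of $g_0$.

For item 4, condition on the $W^0_\ell$ and $a_0$, and put $p=t^{1/\alpha}$. We have $p+\operatorname{Tr}\Pi_t\le CNn^2$. Pisier's (1986) inequality states that
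$$\|\Psi(G)-\mathbb E\Psi(G)\|_{L^p}\le\tfrac\pi2\,\|D\Psi(G)[G']\|_{L^p}$$
for smooth Banach-valued $\Psi$, where $G'$ is an independent copy. It reduces the first term to $\Pi_t^{1/2}G^\top Y$ with $Y=QG'\Pi_t^{1/2}$. The second term has this form with $Y=Qa_0$.

For fixed $Y$, Chevet's inequality and Gaussian concentration (Vershynin, 2018) bound the $L^p$ norm of $\|\Pi_t^{1/2}G^\top Y\|$ by
$$CN^{-1/2}\Big[\big(\sqrt{\operatorname{Tr}\Pi_t}+\sqrt p\big)\|Y\|+\|Y\|_F\Big].$$
In $L^p$ we have $\|Y\|\le C\|Q\|$ and $\|Y\|_F\le C\|Q\|\sqrt N\,n$. Both terms thus have $L^p$ norm at most $C3^{|Q|}n$.

By Markov's inequality, this bound is exceeded by a factor $H(4L)^{|Q|}$ with probability at most $(H(4L)^{|Q|})^{-p}$. The sum over words and dyadic $t$ is small for a large constant $H$. Other values of $t$ follow from $\Pi_t\preceq\Pi_{2t}$. ∎

We work on this event from now on.

### D.2 The Late Time Bound

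We use a continuity argument. Fix an interval $[1,T^*]$ on which
$$\Gamma:=\gamma+\int_1^{T^*}|\dot\theta|\le R_0\gamma,\qquad|z|\le|g_0|/2,\tag{11}$$
where $R_0$ will be chosen later. Constants $c,C$ do not depend on $R_0$ or $\gamma$. Constants $c',C'$ may also depend on $\max(1,R_0\gamma)$. In case (i) we will have $R_0^3\gamma\le1$, so the two kinds coincide.

Under (11), the overlap $m=g\cdot g_0$ lies in $[c,C]$. We also have $c'I\preceq M\preceq C'I$. Indeed $M=I$ for $L=1$. Otherwise $M\succeq\kappa^2|g^2|^2I$, and the second backward vector satisfies $|g^2|\ge|g|/\|V_1\|$. By (4),
$$Ah=M^{-1}\dot z,\qquad|h|+|Ah|+|Gh|\le C'|\dot\theta| .$$

Put $q=y-B^\top g_0$. Then
$$\dot q=-mh,\qquad v=q-A^\top z,\qquad|q|+|z|\le C'\Gamma .$$
Since $|P_tv|\le\sqrt{t\mathcal E}$, Lemma 5(2) gives the pinning estimate
$$|z|\le8\big(|q|+\sqrt{t\mathcal E}\big)/n\qquad\text{when }n\ge n_1,\tag{12}$$
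with $n_1\le C'$.

**Lemma 6.** *For $T\le T^*$, we have $T\mathcal E(T)\le C\gamma^2T^{1-\beta}+C'\Gamma^2/n(T)^2$.*

*Proof.* Let $p=q-(I-P_T)y=P_Ty-\int_1^tmh$. Lemma 5(3) gives $|Ap|\le C'\Gamma$. We use three identities:
$$\tfrac12\tfrac d{dt}|\Lambda^{-1/2}p|^2=-m\,(p\cdot q-Ap\cdot z),$$
$$\tfrac12\tfrac d{dt}|q|^2=-m\,(\mathcal E+Ah\cdot z),\tag{13}$$
$$\tfrac d{dt}(t^2\mathcal E)=2t\mathcal E-2t^2|\dot\theta|^2 .$$
All integrals below run over $[1,T]$.

We have $2p\cdot q\ge|q|^2-|(I-P_T)y|^2$. The first identity and (2) thus give
$$\int|q|^2\le C\gamma^2T^{2-\beta}+C'\Gamma\int|z| .$$
Multiplying (13) by $t$ and integrating gives
$$\int t\mathcal E\le C\gamma^2+C\int|q|^2+C'\int t|\dot\theta||z| .$$
The third identity gives $\int t^2|\dot\theta|^2\le\gamma^2+\int t\mathcal E$. By Young's inequality and $|z|\le C'\Gamma$,
$$I:=\int\big(|q|^2+t\mathcal E\big)\le C\gamma^2T^{2-\beta}+C'\Gamma\int|z| .$$
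The integrand of the last term is at most $\frac12(|q|^2+t\mathcal E)+C'\Gamma^2/n^2$. This follows from (12) when $n\ge n_1$, and from $|z|\le C'\Gamma$ otherwise. Since $\alpha>1$, we get
$$I\le C\gamma^2T^{2-\beta}+C'\Gamma^2T/n(T)^2 .$$
Finally, $\mathcal E$ is nonincreasing, so $(T^2-1)\mathcal E(T)\le2I$. Also $\mathcal E\le\gamma^2$. ∎

### D.3 The Early Time Bound

In this subsection we are in case (i), with $R_0^3\gamma\le1$.

Integrate (13). Integration by parts gives $\int z\cdot mM^{-1}\dot z\ge-C\Gamma^3$, because the boundary term is nonnegative and $\|\frac d{dt}(mM^{-1})\|\le C|\dot\theta|$. Hence $\int\mathcal E\le C\gamma^2$, and
$$t\mathcal E(t)\le C\gamma^2\qquad(t\le T^*).\tag{14}$$

**Lemma 7.** *There is $\eta_0>0$ such that, if $\Gamma\le\eta_0$, $T\le T^*$ and $n(T)\le\eta_0$, then*
$$T\mathcal E(T)\le C\gamma^2T^{1-\beta}+C\Gamma^2n(T)^2 .$$

*Proof.* We may take $T\ge8$. Put
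$$n=n(T),\qquad\Pi=\Pi_T,\qquad\Omega=\min\big((T\Lambda)^{1/2},(T\Lambda)^{-1/2}\big),\qquad Y=T^{-1/2}\int_1^T\sqrt{\mathcal E}.$$
Then $\Omega\preceq\Pi^{1/2}$ and $\|\Pi^{1/2}G^\top\|\le C$. Moreover,
$$|\Omega h|\le\sqrt{\mathcal E/T},\qquad|\Pi^{-1/2}h|\le|h|+\sqrt{\mathcal E/T}.$$

*Step 1: a seminorm for hidden vectors.* For $x\in\mathbb R^N$ define
$$[x]=\sup_Q(12L)^{-|Q|}\,|\Omega G^\top Qx| .$$
For a matrix put $[X]=\sup_{|x|\le1}[Xx]$. Applying $W_\ell^0$ or its transpose increases the seminorm by a factor of at most $12L$. Lemma 5(4) gives
$$[a_0]\le Cn,\qquad[Gh]\le C\big(\sqrt{\mathcal E/T}+n|\dot\theta|\big).$$
Let $U_\ell=W_\ell-W_\ell^0$ and $S=[a]+[B]+\sum_\ell([U_\ell]+[U_\ell^\top])$. The backward and forward recursions give
$$[g^\ell]\le CS,\qquad[h^\ell]\le C\big([Gh]+S|\dot\theta|\big).$$
By (3), $\dot S\le C([Gh]+S|\dot\theta|)$ almost everywhere. Grönwall's inequality gives $S\le C(n+Y)$ on $[1,T]$.

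*Step 2: comparison with a scalar kernel.* Let $M^0$ be $M$ with each $\Phi_\ell$ frozen at its initial value, and with the scalars $|g^{\ell+1}|^2$ left unchanged. Each term of $M-M^0$ is an initial word, followed by some $U_\ell$ or $U_\ell^\top$, followed by a bounded matrix. Hence $[M-M^0]\le CS$ and $\|M-M^0\|\le C\Gamma$.

By (4), $\dot v=-\varkappa\Lambda v-r$, where $\varkappa=|g|^2+\operatorname{tr}M^0\in[c,C]$ and
$$r=(G^\top M^0G-\operatorname{tr}M^0)h+G^\top\big((M-M^0)Gh+MBh\big)+B^\top MAh .$$
We have $[MBh]\le CS|\dot\theta|$ and $\|\Omega B^\top\|\le C\int_1^T|\Omega h|\le CY$. With Lemma 5(4), this gives
$$|\Omega r|\le Cn\sqrt{\mathcal E/T}+C(n+Y)|\dot\theta|,\qquad|\Pi^{1/2}r|\le Cn\sqrt{\mathcal E/T}+C(n+\Gamma)|\dot\theta| .$$

*Step 3: Duhamel's formula.* For $\sigma\le T$, the integral of $\lambda e^{-2c\lambda(t-\sigma)}$ over $t\in[\max(\sigma,T/2),T]$ is at most $C\min(1,T\lambda)$. If $\sigma\le T/4$, it is at most $C\min(T\lambda,(T\lambda)^{-1})$. Minkowski's inequality thus gives
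$$\sqrt{T\mathcal E(T)/2}\le\Big(\int_{T/2}^T\mathcal E\Big)^{1/2}\le C\Big(|\Omega y|+\int_1^{T/4}|\Omega r|+\int_{T/4}^T|\Pi^{1/2}r|\Big).$$
By (2), $|\Omega y|\le C\gamma T^{(1-\beta)/2}$. By (5) and monotonicity of $\mathcal E$, $\int_{T/4}^T|\dot\theta|\le CY$. Therefore
$$\sqrt{T\mathcal E(T)}\le C\psi(T)+C(n+\Gamma)Y,\qquad\psi(T)=\gamma T^{(1-\beta)/2}+\Gamma n(T).$$
Since $\beta<2$, we have $T^{-1/2}\int_1^T\psi(t)t^{-1/2}dt\le C\psi(T)$. So the supremum $X$ of $\sqrt{t\mathcal E(t)}/\psi(t)$ over the stated range satisfies $X\le C+C\eta_0X$. Take $\eta_0$ small. ∎

### D.4 Proof of Theorem 3

**Upper bound.** By (5), $\Gamma\le\gamma+\sum_{2^i\le T^*}\sqrt{2^i\mathcal E(2^i)}$.

In case (i), fix $\eta\le\eta_0$. Use Lemma 7 on scales with $n\le\eta$, Lemma 6 on scales with $n\ge1/\eta$, and (14) in between. This gives
$$\Gamma\le C\gamma\log(2/\eta)+C\eta\Gamma .$$
For a small fixed $\eta$ we obtain $\Gamma\le C_1\gamma$, with $C_1\ge1$ independent of $R_0$. Take $R_0=2C_1$, and then $\gamma_*$ small. Since $|z|\le C\Gamma$, both inequalities in (11) are strict.

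In case (ii), Lemma 6 gives $\Gamma\le C\gamma+C'\Gamma\sqrt{N/D}$. Take $R_0=4C$, and then $\nu_*$ small. By (12), $|z|\le C'\Gamma\sqrt{N/D}$, so both inequalities are again strict.

By continuity, (11) holds for all time. Lemmas 6 and 7 and (14) give the upper bound.

**Lower bound.** Constants may now depend on $\gamma$ in case (ii). Suppose that $T^{1-\beta}\le C/n(T)^2$. Assume first that $n(T)$ exceeds a large constant. In case (ii) this is automatic for small $\nu_*$.

For a large constant $H$, set
$$p=P_{HT}\,y-\int_1^Tmh .$$
Since $Gh=M^{-1}\dot z-Bh$,
$$Gp=GP_{HT}\,y-\int_1^TmM^{-1}\dot z+\int_1^TmBh .$$
Integration by parts bounds the first integral by $C(|z(T)|+\Gamma\sup|z|)$. Because $B=g_0(\int h)^\top+\int zh^\top$, the second integral lies within $C\Gamma^2\sup|z|$ of $\mathbb Rg_0$.

By (12), these errors total at most $C\gamma/n(T)+C\gamma^2$ in case (i), and at most $C\gamma\sqrt{N/D}$ in case (ii). After decreasing $\gamma_*$ and $\nu_*$ if necessary, Lemma 5(3) gives
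$$|Gp|\ge\gamma/4 .$$

On the other hand, $p=P_{HT}\,q(T)-(I-P_{HT})\int_1^Tmh$. Lemma 6 gives $\int_1^T\sqrt{\mathcal E}\le C\gamma\sqrt T/n(T)$. By Lemma 5(2),
$$|Gp|\le CH^{1/(2\alpha)}n(T)\,|q(T)|+C\gamma H^{1/(2\alpha)-1/2}.$$
Since $\alpha>1$, a large fixed $H$ yields $|q(T)|\ge c\gamma/n(T)$.

The path has finite length, so $q(t)$ converges in $\ell^2$. We have $z\to0$ by (12), and $\mathcal E\to0$. Hence every coordinate of $q=v+A^\top z$ tends to zero, and the limit of $q$ is zero. For another constant $H'$, (5) and Lemma 6 give
$$\frac{c\gamma}{n(T)}\le C\int_T^\infty|\dot\theta|\le C\sqrt{H'T\mathcal E(T)}+\frac{C\gamma}{n(T)}\Big(H'^{(1-\beta)/2}+H'^{-1/(2\alpha)}\Big).$$
Taking $H'$ large proves $T\mathcal E(T)\ge c\gamma^2/n(T)^2$.

If we only know that $n(T)\ge1$, apply this bound at a fixed multiple of $T$ and use that $\mathcal E$ is nonincreasing. Since $\mathcal L=\mathcal E/\gamma^2$ and $n^{-2}=N/k$, the theorem follows. ∎
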